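\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts}
\usepackage{cite}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The Price of a Service Curve: Limits on Improving the Packet Delay Bound for Monotone Separable Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Jiang recently improved the classical packet delay bound of network calculus using only the arrival and service curves, and observed that additional information can improve it further. We determine by how much, for concave arrival curves and for FIFO systems that are monotone and separable, i.e., in which later arrivals never cause earlier departures and an emptied system starts afresh. Let a bound for the traffic slowed down by a factor $u<1$ be compared with the true worst-case delay of the original traffic. Every such system has one service curve that keeps the ratio, for all concave arrival curves at once, within $4$ if $u\le 1/2$ and within $1/(u(1-u))$ if $u\ge 1/2$. Both constants are optimal over all service curves and all bounds computed from the curves. For fixed-length packets and time-invariant elements, they survive the concatenation of any number of elements. With $k$ service curves per system and $u\ge1/2$, the optimal ratio is $(1-u)^{-1/k}$ up to a squared logarithm of this quantity. Without slowdown, no fixed number of curves gives a bounded ratio.
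\end{abstract}

\section{Introduction}

Network calculus summarizes a flow by an arrival curve and a system by a service curve, and bounds delay from these two functions \cite{Chang00}\cite{NetCal}\cite{DNC}. For FIFO systems with packetized input and output, Jiang \cite{Jiang26} recently showed that the classical bound can be lowered with no further assumption; see also \cite{Jiang26b}. Earlier improvements had used the transmission rate \cite{Ehsan19} and packet-level arrival curves \cite{Ehsan23}. Yet in the time-sensitive networking (TSN) case study of \cite{Jiang26}, the new bound for the aggregate is 363.36 $\mu s$ while the true worst case is 323.36 $\mu s$. That work closes with the remark that additional information can beat a bound that is tight without it.

In this work, we ask how large this effect can be. We compare two extremes. One is the true worst-case delay $W(\alpha)$ under arrival curve $\alpha$, which uses complete knowledge of the system. The other is the best bound that can be computed from the curves and the range of packet lengths, after the best choice among the service curves that the system offers to all inputs. We take $\alpha$ concave and the system monotone and separable in the sense of Baccelli and Foss \cite{BF95}. This class contains store-and-forward links, delay lines, time-aware gates and their tandems, with or without window flow control.

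If the service curve may be chosen anew for each $\alpha$, Jiang's bound is within a factor two of $W(\alpha)$, and it is exact for fixed-length packets (Theorem \ref{th-tailor}, for positive long-term rate). However, the purpose of a service curve is to describe the system once, for all traffic. Our main result is the exact price of doing so. The ratio to $W(\alpha)$ is then unbounded over the class, so we evaluate the bound at the slower curve $\alpha_u(t)=\alpha(ut)$. For a leaky bucket, this keeps the burst and multiplies the rate by $u$. The best achievable ratio is
\begin{equation}\label{eq-kappa}
\kappa(u)=\begin{cases} 4, & 0<u\le 1/2\\ \dfrac{1}{u(1-u)}, & 1/2\le u<1\end{cases}
\end{equation}
(Theorems \ref{th-up} and \ref{th-low}). Jiang's bound attains it, and no future formula in terms of the curves can do better. We extend the result to tandems of time-invariant elements with fixed-length packets (Theorem \ref{th-tandem}). We also show that, as $u\to1$, a bounded ratio requires and is achieved by $\Theta(\log\frac{1}{1-u})$ service curves per system (Theorem \ref{th-k}).

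It is well known that a nonlinear system need not have a best service curve \cite{NetCal}\cite{LFV10}, and the existence of canonical descriptions is studied in \cite{BJT10}. For one particular system, the interleaved regulator, it is shown in \cite{TLB24} that no service curve explains its shaping-for-free property. We know of no earlier result that bounds the loss over a general class of nonlinear systems, or that finds its exact value. Two of our tools have earlier sources. Postponing arrivals so that the system empties between blocks of packets is the method behind the saturation rule \cite{BF95}\cite{BF04}, where the blocks are bursts of one fixed size. The constant $4$ is that of online bidding \cite{CKNY08}, whose lower-bound recurrence we reuse for $u<1/2$.

Section \ref{sec-2} gives the model. Section \ref{sec-3} relates worst-case delays to service curves. Sections \ref{sec-4} and \ref{sec-5} treat one and several service curves per system. Section \ref{sec-6} returns to the TSN case, and Section \ref{sec-7} concludes.

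\section{System Model and Curve-Based Delay Bounds}\label{sec-2}

\subsection{The System}

An input is a finite sequence of packets $n=1,2,\dots$ with arrival times $0\le a(1)\le a(2)\le\cdots$ and lengths $l(n)$ in a fixed range $[l^{min},l^{max}]$, $l^{min}>0$. We write $L(m,n)=\sum_{i=m}^{n-1}l(i)$. A {\em FIFO system} assigns to packet $n$ a finite departure time $d(n)\ge a(n)$ that depends only on the first $n$ packets and is non-decreasing in $n$. It is {\em monotone separable} if:
\begin{enumerate}
\item[(M)] postponing arrivals, with the order and lengths unchanged, makes no departure earlier;
\item[(S)] if $d(p)\le a(p+1)$, the packets after $p$ depart as they would if packets $1,\dots,p$ were absent.
\end{enumerate}
It is {\em time-invariant} if shifting all arrivals shifts all departures equally. Unlike \cite{BF95}, we assume this only where stated.

Let $A(t)$ and $A^*(t)$ be the total lengths of the packets that have arrived and departed strictly before $t$. The system {\em offers} a service curve $\beta$, non-decreasing with values in $[0,\infty]$ and $\beta(0)=0$, if for every input and every $t\ge 0$,
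$$
A^*(t)\ge A\otimes\beta(t)\equiv\inf_{0\le s\le t}\{A(s)+\beta(t-s)\}.
$$

For non-decreasing $f$, let $f^{\downarrow}(y)=\inf\{x\ge0: f(x)\ge y\}$ and $f^{\uparrow}(y)=\inf\{x\ge0: f(x)>y\}$. These definitions give:
\begin{enumerate}
\item[(P1)] if $y\le f(x)$, then $f^{\downarrow}(y)\le x$;
\item[(P2)] if $y>f(x)$, then $f^{\downarrow}(y)\ge x$;
\item[(P3)] if $x'>x$, then $(f^{\downarrow})^{\uparrow}(x)\le f(x')$.
\end{enumerate}

Throughout, an {\em arrival curve} is a continuous, concave, non-decreasing function $\alpha$ on $[0,\infty)$ with $\alpha(0)\ge l^{max}$. Hence $\alpha^{\downarrow}$ is convex, possibly infinite, and zero on $[0,l^{max}]$. An input {\em conforms} to $\alpha$ if $A(t)-A(s)\le\alpha(t-s)$ for all $s\le t$. Equivalently \cite{LeB18},
\begin{equation}\label{eq-conf}
a(n)-a(m)\ge\alpha^{\downarrow}(L(m,n)+l(n)),\quad\forall m\le n.
\end{equation}
For $0<u\le1$, the curve $\alpha_u(t)=\alpha(ut)$ has $\alpha_u^{\downarrow}=\alpha^{\downarrow}/u$.

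\subsection{Worst-Case Delay and Curve-Based Bounds}

The {\em worst-case delay} $W(\alpha)$ of a system is the supremum of $d(n)-a(n)$ over all packets of all inputs that conform to $\alpha$. Its smallest value, reached at $\alpha\equiv l^{max}$, is denoted by $z$. A lone packet has delay at most $z$. For monotone separable systems we assume $0<z<\infty$: if $z=0$, all delays vanish by (S), and if $z=\infty$, every $W(\alpha)$ is infinite.

A {\em curve-based bound} is any function $B$, which may depend on $l^{min}$ and $l^{max}$, such that $W(\alpha)\le B(\alpha,\beta)$ for every FIFO system that offers $\beta$. Two examples are the classical bound \cite{NetCal} and Jiang's bound (Corollary 3, \cite{Jiang26}):
\begin{align*}
h(\alpha,\beta)&=\sup_{t\ge0}\inf\{s\ge0:\alpha(t)\le\beta(t+s)\},\\
J(\alpha,\beta)&=\sup_{v\ge0}\{\beta^{\uparrow}(v)-\alpha^{\downarrow}(v+l^{min})\},
\end{align*}
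where values $v$ with $\alpha^{\downarrow}(v+l^{min})=\infty$ are omitted.

Finally, let $C_k(u)$ be the infimum of the numbers $C$ such that, for some curve-based bound $B$, every monotone separable system offers service curves $\beta_1,\dots,\beta_k$ with
$$
\min_i B(\alpha_u,\beta_i)\le C\,W(\alpha)\quad\text{for all arrival curves }\alpha.
$$

\section{Relationship between Worst-Case Delay and Service Curves}\label{sec-3}

\subsection{Guarantees}

Following the $g$-server model of \cite{Chang00}, call a non-decreasing $g:[0,\infty)\to[0,\infty]$ a {\em guarantee} of the system if, for every input and every $n$,
\begin{equation}\label{eq-g}
d(n)\le\max_{m\le n}\{a(m)+g(L(m,n))\}.
\end{equation}
Each instance of (\ref{eq-g}) involves finitely many values of $g$, so pointwise limits of guarantees are guarantees. Parts (i) and (ii) of the next lemma are the correspondence in Sec. 6.3 of \cite{Chang00}, proved here for our conventions.

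\begin{lemma}\label{lm-g}
(i) If a FIFO system offers $\beta$, then $\beta^{\uparrow}$ is a guarantee. (ii) If $g$ is a guarantee, the system offers $g^{\downarrow}$. (iii) If $g\le\alpha^{\downarrow}/u+c$, then $h(\alpha_u,g^{\downarrow})\le c$ and $J(\alpha_u,g^{\downarrow})\le c$.
\end{lemma}

\begin{proof}
(i) Let $t>a(m)+\beta^{\uparrow}(L(m,n))$ for all $m\le n$, and let $s\le t$. If $s>a(n)$, then $A(s)\ge L(1,n)+l(n)$. Otherwise, with $m$ the first packet such that $a(m)\ge s$,
$$
A(s)+\beta(t-s)\ge L(1,m)+\beta(t-a(m))>L(1,n).
$$
There are finitely many $m$, so $A^*(t)>L(1,n)$ and $d(n)<t$.

(ii) If all packets depart before $t$, then $A^*(t)=A(t)$. Otherwise let $n$ be the first packet with $d(n)\ge t$, let $m$ attain the maximum in (\ref{eq-g}), and put $s=\min\{a(m),t\}$. Then $A(s)\le L(1,m)$, and $g^{\downarrow}(t-s)\le L(m,n)$ by (P1). The sum is at most $L(1,n)=A^*(t)$.

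(iii) For $h$, use (P2) and $g(\alpha(ut))\le t+c$. For $J$, use (P3) with $x'=v+l^{min}$.
\end{proof}

\begin{lemma}\label{lm-B}
For any curve-based bound $B$ and any input of $n$ packets that conforms to $\alpha$,
$$
B(\alpha,\beta)\ge\beta^{\uparrow}(L(1,n))-(a(n)-a(1)).
$$
\end{lemma}

\begin{proof}
For $\delta>0$ let $g=\min\{(\beta^{\uparrow}-\delta)^+,1/\delta\}$. If $g(v)\ge t>0$, then $\beta^{\uparrow}(v)>t$ and so $\beta(t)\le v$. Hence $\beta\le g^{\downarrow}$, and the FIFO system defined by equality in (\ref{eq-g}) offers $\beta$. In it, $d(n)\ge a(1)+g(L(1,n))$. Let $\delta\to0$.
\end{proof}

\begin{lemma}\label{lm-prof}
(i) Let $y\ge l(n)$. If $a(m)=t-\alpha^{\downarrow}(L(m,n)+y)$ for $m=1,\dots,n$, these packets conform to $\alpha$. (ii) Every monotone separable system has the guarantees
$$
\alpha^{\downarrow}(v+l^{max})+W(\alpha)\quad\text{and}\quad\alpha^{\downarrow}(v)+2W(\alpha).
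$$
\end{lemma}

\begin{proof}
(i) Let $i\le j\le n$ and $x=L(j,n)+y$, so $x\ge l(j)$. Since $\alpha^{\downarrow}$ is convex and $\alpha^{\downarrow}(l(j))=0$,
$$
\alpha^{\downarrow}(L(i,j)+x)-\alpha^{\downarrow}(x)\ge\alpha^{\downarrow}(L(i,j)+l(j)).
$$
The left side is $a(j)-a(i)$, which gives (\ref{eq-conf}).

(ii) Write $W=W(\alpha)$, and let $t$ be the right side of (\ref{eq-g}), which we may assume finite. For the first function, postpone each packet $m\le n$ to $t-W-\alpha^{\downarrow}(L(m,n)+l^{max})$. By (i), packet $n$ then departs by $t$. For the second, postpone each $m<n$ to $t-2W-\alpha^{\downarrow}(L(m,n))$ and packet $n$ to $t-W$. By (i) with $y=l(n-1)$, the first $n-1$ packets depart by $t-W$, so by (S) packet $n$ departs by $t$. In both cases (M) gives $d(n)\le t$.
\end{proof}

\subsection{Multi-Mode Systems}

Our lower bounds come from one construction. A {\em mode} is a positive non-decreasing function $\varphi_j$ on $[l^{min},\infty)$. We take finitely many modes, or a sequence with $\varphi_j(l^{min})\to\infty$. A {\em plan} for packets $1,\dots,n$ cuts them into runs of consecutive packets and gives each run a mode. Its cost $K(m)$ from packet $m$ is the sum, over the runs that meet $\{m,\dots,n\}$, of $\varphi_j(v)$, where $j$ is the mode of the run and $v$ is the total length of its packets in $\{m,\dots,n\}$. The {\em multi-mode system} is
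\begin{equation}\label{eq-mm}
d(n)=\min_{\text{plans}}\ \max_{m\le n}\{a(m)+K(m)\}.
\end{equation}
It idealizes a pipeline that must be drained before its mode is changed: each packet is released at the earliest time at which some plan could deliver it.

\begin{lemma}\label{lm-mm}
A multi-mode system is a time-invariant monotone separable FIFO system. For every mode $j$, it has $W(\alpha)\le\sup_{v\ge l^{min}}\{\varphi_j(v)-\alpha^{\downarrow}(v)\}$.
\end{lemma}

\begin{proof}
Deleting packet $n$ from a plan increases no cost, so $d(n-1)\le d(n)$. Time invariance, (M) and $d(n)\ge a(n)$ are clear from (\ref{eq-mm}). For (S), let $d'(n)$ be the departure time when packets $1,\dots,p$ are absent. Restricting a plan gives $d'(n)\le d(n)$. If $d(p)\le a(p+1)$, join optimal plans for the two parts. For $m\le p$, the joined plan has $a(m)+K(m)\le d(p)+K(p+1)\le d'(n)$, and so $d(n)\le d'(n)$. The last claim follows from (\ref{eq-conf}) and the plan with a single run in mode $j$.
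\end{proof}

\subsection{A Service Curve for a Given Arrival Curve}

\begin{theorem}\label{th-tailor}
Let $\rho=\lim_{t\to\infty}\alpha(t)/t>0$, and for $w>0$ put
$$
\Gamma(w)=w+\min\Big\{w,\ \frac{l^{max}-l^{min}}{\rho}\Big\}.
$$
(i) Every monotone separable system with $W(\alpha)=w$ offers a service curve $\beta$ with $J(\alpha,\beta)\le\Gamma(w)$.

(ii) Suppose $\alpha(t)=\sigma+\rho t$, where $\sigma-l^{min}$ is a sum of lengths from $[l^{min},l^{max}]$. Then some monotone separable system with $W(\alpha)=w$ has $B(\alpha,\beta)\ge\Gamma(w)$ for every $\beta$ that it offers and every curve-based bound $B$.
\end{theorem}

\begin{proof}
(i) The function $\alpha^{\downarrow}$ is $1/\rho$-Lipschitz. Thus both guarantees $g$ of Lemma \ref{lm-prof} are continuous, and $(g^{\downarrow})^{\uparrow}\le g$ by (P3). The first gives $J(\alpha,g^{\downarrow})\le w+(l^{max}-l^{min})/\rho$, and the second gives $J(\alpha,g^{\downarrow})\le 2w$.\footnote{The first estimate can also be obtained by placing a packetized greedy shaper \cite{LeB02} in front of the system.}

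(ii) Take the single mode $\varphi=w+\alpha^{\downarrow}$, for which $W(\alpha)=w$. At time $0$, send packets of total length $\sigma-l^{min}$ followed by one of length $l^{max}$. A plan with one run has $K(1)=w+(l^{max}-l^{min})/\rho$, and any other has $K(1)\ge2w$. By Lemma \ref{lm-g}(i), $\beta^{\uparrow}(\sigma-l^{min})\ge\Gamma(w)$. Now shorten the last packet to $l^{min}$. The input then conforms to $\alpha$, and Lemma \ref{lm-B} applies.
\end{proof}

\vspace{6pt}
\noindent\textbf{Remark 1:} {\em For fixed-length packets and $\rho>0$, Jiang's bound with a suitable service curve equals the worst-case delay of a monotone separable system.}
\vspace{6pt}

The classical bound lacks this property. A link of rate $c$ with packets of length $l$ and $\alpha(t)=l+\rho t$, $0<\rho\le c$, has $W(\alpha)=l/c$, whereas $h(\alpha,\beta)\ge\beta^{\uparrow}(l)\ge2l/c$ for every $\beta$ that it offers.

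\section{The Limit with One Service Curve}\label{sec-4}

The curve in Theorem \ref{th-tailor} depends on $\alpha$. We now require one curve to work for all $\alpha$.

\subsection{A Service Curve for All Arrival Curves}

\begin{theorem}\label{th-up}
For $0<u<1$, every monotone separable system has a guarantee $g$ such that
\begin{equation}\label{eq-up}
g\le\alpha^{\downarrow}/u+\kappa(u)W(\alpha)\quad\text{for all arrival curves }\alpha.
\end{equation}
Hence it offers one service curve $\beta=g^{\downarrow}$ for which $J(\alpha_u,\beta)$ and $h(\alpha_u,\beta)$ are at most $\kappa(u)W(\alpha)$ for all $\alpha$.
\end{theorem}

\begin{proof}
The guarantee for $u=1/2$ also works for smaller $u$, so let $u\ge1/2$. Put $c=1/(1-u)$, and note that $uc=c-1\ge1$. Define
$$
F_\alpha(v)=\alpha^{\downarrow}(v)+cW(\alpha),\qquad g(v)=\frac1u\inf_\alpha F_\alpha(v).
$$
Then (\ref{eq-up}) holds and $g\ge z>0$. It remains to prove (\ref{eq-g}).

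Fix an input of $n$ packets. Let $v_m=L(m,n)$ and $t=\max_m\{a(m)+g(v_m)\}$, which we may assume finite. We postpone the packets to times $b(m)$, in groups that each find the system empty.

Suppose a group starts at packet $p<n$, the first one at $p=1$. Choose $\alpha$ with $F_\alpha(v_p)\le g(v_p)$. If there is a previous group, with curve $\alpha'$, we require in addition
\begin{equation}\label{eq-switch}
F_\alpha(v_p)\le uF_{\alpha'}(v_p).
\end{equation}
Let $q$ be the first index with $p<q<n$ and $F_\alpha(v_q)>g(v_q)$, or $q=n$ if there is none. The group consists of packets $p,\dots,q-1$, and the next one starts at $q$. The choice of $\alpha$ is possible, because $\inf_\alpha F_\alpha(v_p)=ug(v_p)$ is strictly less than $g(v_p)$ and, by the rule that ended the previous group, than $uF_{\alpha'}(v_p)$.

For $p\le m<q$ put $b(m)=t-F_\alpha(v_m)$. Packet $n$ forms a group of its own, with $b(n)=t-z$. In all cases $b(m)\ge t-g(v_m)\ge a(m)$.

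Since $v_{q-1}\ge l(q-1)$, Lemma \ref{lm-prof}(i) shows that packets $p,\dots,q-1$ now conform to $\alpha$. On their own, they would depart by
\begin{align*}
b(q-1)+W(\alpha)&=t-\alpha^{\downarrow}(v_{q-1})-ucW(\alpha)\\
&\le t-uF_\alpha(v_q)\ \le\ b(q).
\end{align*}
The last step is (\ref{eq-switch}) for the next group if $q<n$, and follows from $ucW(\alpha)\ge z$ if $q=n$. So $b$ is non-decreasing and, by (S) and induction, every group finds the system empty. In particular packet $n$ departs by $b(n)+z=t$. By (M), $d(n)\le t$ for the original input. Lemma \ref{lm-g} gives the last claim.
\end{proof}

\subsection{A Matching Lower Bound}

We use modes in which a higher rate comes with a higher latency. Write $l=l^{min}$ and $\lambda=l^{max}/l$. Given $\eta\in(0,1)$, spacings $\tau_0>\tau_1>\cdots>0$ and latencies $w_0<w_1<\cdots$ with $\tau_0\le\eta w_0$, put
$$
\varphi_j(v)=w_j+\tau_j(v/l-1),\qquad\alpha^j(t)=l^{max}+lt/\tau_j.
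$$
By Lemma \ref{lm-mm}, $W(\alpha^j)\le w_j+\lambda\tau_j\le(1+\lambda\eta)w_j$. For given $B$, $C$ and $u$, we say that $\beta$ {\em fits} $j$ if $B(\alpha^j_u,\beta)\le CW(\alpha^j)$.

Consider a plan for $N$ packets of length $l$. Number them {\em backwards} by positions $x=0,\dots,N-1$, so that position $0$ is the last packet. In a run of mode $j$, charge $w_j$ to the smallest position and $\tau_j$ to each other one. The cost from position $x$ is then the total charge $P(x)$ of positions $0,\dots,x$.

\begin{lemma}\label{lm-plan}
Suppose this system offers $\beta$, and $\beta$ fits at least one mode. Then for every $N$ there is a plan such that, for all $x<N$ and all $j$ that $\beta$ fits,
\begin{equation}\label{eq-plan}
P(x)\le x\tau_j/u+(1+\lambda\eta)Cw_j.
\end{equation}
\end{lemma}

\begin{proof}
Packets of length $l$ spaced $\tau_j/u$ apart conform to $\alpha^j_u$. By Lemma \ref{lm-B}, $\beta^{\uparrow}(xl)$ is therefore at most the right side of (\ref{eq-plan}). Now put $t=\beta^{\uparrow}((N-1)l)$ and let position $x$ arrive at $t-\beta^{\uparrow}(xl)$. By Lemma \ref{lm-g}(i), the last packet departs by $t$. By (\ref{eq-mm}), some plan has $P(x)\le\beta^{\uparrow}(xl)$ for all $x<N$.
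\end{proof}

\begin{theorem}\label{th-low}
Let $0<u<1$ and $C<\kappa(u)$. There is a time-invariant monotone separable system such that, for every $\beta$ that it offers and every curve-based bound $B$, some leaky-bucket arrival curve $\alpha$ has $B(\alpha_u,\beta)>CW(\alpha)$.
\end{theorem}

\begin{proof}
We may assume $C\ge1$. Choose $\eta\in(0,u)$ so small that
$$
C'\equiv\frac{(1+\lambda\eta)C}{1-\eta/u}<\kappa(u).
$$
If $u\ge1/2$, let $q=1/(1-u)$. Otherwise choose $q>1$ with $qC'<4$. Take $w_j=q^j$ and $\tau_j=\eta^{j+1}$ for $j\ge0$. Suppose that $\beta$ fits every $j$. By Lemma \ref{lm-plan}, for each $N$ some plan has
\begin{equation}\label{eq-all}
uP(x)\le x\tau_j+(u-\eta)C'w_j,\quad\forall x<N,\ j\ge0.
\end{equation}
If all positions below $x$ have mode at most $j$, each is charged at least $\tau_j$, so $x\tau_{j+1}\le\eta P(x)$. In that case (\ref{eq-all}) for mode $j+1$ gives
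\begin{equation}\label{eq-cap}
P(x)\le qC'w_j.
\end{equation}

Call a position a {\em record} if its mode exceeds the modes of all smaller positions. Let the records be $0=x_1<x_2<\cdots$, with modes $j_r$. Record $r$ is charged $y_r=w_{j_r}$. Put $P_r=P(x_r)$. From (\ref{eq-cap}),
\begin{equation}\label{eq-a}
P_{r+1}\le qC'y_r.
\end{equation}
Since $P_1=y_1$ and $y_{r+1}\ge qy_r$, this implies $P_r\le C'y_r$ for all $r$.

Next, positions $0,\dots,x_r$ are each charged at least $\tau_{j_r}/\eta$, and those strictly between $x_r$ and $x_{r+1}$ at least $\tau_{j_r}$. Thus
$$
x_{r+1}\tau_{j_r}\le\eta P_r+(P_{r+1}-P_r-y_{r+1}).
$$
Insert this in (\ref{eq-all}) with $x=x_{r+1}$ and $j=j_r$, and use $\eta P_r\le\eta C'y_r$. The result is
\begin{equation}\label{eq-b}
(1-u)P_{r+1}\ge P_r+y_{r+1}-uC'y_r.
\end{equation}
We claim that the number of records is bounded independently of $N$.

First, let $u\ge1/2$. Put $\xi_r=P_r/y_r-uC'\in[-C',C']$, $\omega_r=qy_r/y_{r+1}$ and $\delta=q-uC'>0$. Then (\ref{eq-b}) and (\ref{eq-a}) read
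$$
\delta+\omega_r\xi_r\le\xi_{r+1}\le(\omega_r-u)C'.
$$
Here either $\omega_r=1$ or $\omega_r\le1/q=1-u\le u$. If $\xi_r<0$, then $\omega_r\xi_r\ge\xi_r$. If $\xi_r\ge0$, then $\xi_{r+1}>0$, which forces $\omega_r>u$ and so $\omega_r=1$. In both cases $\xi_{r+1}\ge\xi_r+\delta$. There are hence at most $1+2C'/\delta$ records.

Next, let $u<1/2$. For $r\ge2$ we have $y_r\le P_r-P_{r-1}$. With (\ref{eq-a}) and the inequality $1-1/s\le s/4$ for $s>0$,
$$
\frac{P_{r+1}}{P_r}\le qC'\Big(1-\frac{P_{r-1}}{P_r}\Big)\le\frac{qC'}{4}\cdot\frac{P_r}{P_{r-1}}.
$$
These ratios start at $P_2/P_1\le qC'$, decrease geometrically, and are at least $1$. This proves the claim.

Finally, $y_1\le C'$ by (\ref{eq-all}), and $y_{r+1}\le qC'y_r$ by (\ref{eq-a}). So every mode in the plan is at most some $j^*$ that does not depend on $N$. By (\ref{eq-cap}), $N\tau_{j^*}\le P(N-1)\le qC'w_{j^*}$, which is false for large $N$.
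\end{proof}

\begin{corollary}\label{co-main}
For every range of packet lengths and $0<u<1$, $C_1(u)=\kappa(u)$.
\end{corollary}

\noindent\textbf{Remark 2:} {\em With one service curve per system, the classical bound and Jiang's bound both attain the optimal worst-case ratio. Lowering it takes more information, not a better formula.}
\vspace{6pt}

Condition (S) cannot be dropped from Theorem \ref{th-up}. Keep two modes with $\tau_1<u\tau_0$, and allow only plans with a single run. This describes packets duplicated over two paths, of which the first copy is delivered. The system satisfies (M), and Lemma \ref{lm-plan} still holds for it. If $\beta$ fits both modes, a long plan must use mode $1$. Then $w_1=P(0)\le(1+\lambda\eta)Cw_0$, although $w_1/w_0$ is arbitrary.

\subsection{Concatenation}

Service curves are usually found element by element and then convolved. For fixed-length packets, the loss does not accumulate along the path.

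\begin{theorem}\label{th-tandem}
Let $0<u<1$ and let all packets have length $l$. Consider a tandem of $H$ time-invariant monotone separable elements. Let $\beta_i=g_i^{\downarrow}$ be the curve of Theorem \ref{th-up} for element $i$ alone, and let $\beta=\beta_1\otimes\cdots\otimes\beta_H$. Then, with $W$ the worst-case delay of the tandem,
$$
J(\alpha_u,\beta)\le\kappa(u)W(\alpha)\quad\text{for all arrival curves }\alpha.
$$
\end{theorem}

\begin{proof}
In a time-invariant monotone separable system, deleting the first packets of an input makes no other departure later \cite{BF95}: move them far enough ahead of the rest, and apply (M) and (S). Let $Z_i(n,\tau)$ be the delay in element $i$ of the last packet of a train of $n+1$ packets spaced $\tau$ apart. By this observation, it is non-decreasing in $n$.

First, consider element $i$. Let $\alpha'(t)=l\min\{1+t/\tau,n+1\}$, or $\alpha'\equiv(n+1)l$ if $\tau=0$. A conforming input has at most $n+1$ packets, at least $\tau$ apart. By (M), their delays are at most $Z_i(n,\tau)$. So (\ref{eq-up}) gives
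\begin{equation}\label{eq-train}
g_i((n+1)l)\le n\tau/u+\kappa(u)Z_i(n,\tau).
\end{equation}

Next, send a train of $n+1$ packets through the tandem, and let $n_1+\cdots+n_H\le n$. All but the first $n_1$ packets spend at least $Z_1(n_1,\tau)$ in element $1$. At its output, delete the first $n_1$ packets and advance the others so that their delay is exactly $Z_1(n_1,\tau)$. This makes no departure downstream later, and it leaves a train of $n-n_1+1$ packets. By induction on $H$, the last packet has total delay at least $\sum_iZ_i(n_i,\tau)$.

Finally, fix $v$ with $\alpha^{\downarrow}(v+l)<\infty$. Put $n=\lfloor v/l\rfloor$ and $\tau=\alpha^{\downarrow}((n+1)l)/n$, with $\tau=0$ if $n=0$. Since $\alpha^{\downarrow}$ is convex and $\alpha^{\downarrow}(l)=0$, the train conforms to $\alpha$. Hence $\sum_iZ_i(n_i,\tau)\le W(\alpha)$ whenever $\sum_in_i\le n$.

Suppose $\beta(t)\le v$. Then $t=\sum_it_i$ with $\sum_i\beta_i(t_i)<(n+1)l$. The numbers $n_i=\lfloor\beta_i(t_i)/l\rfloor$ have sum at most $n$, and $t_i\le g_i((n_i+1)l)$ by (P2). Summing (\ref{eq-train}),
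$$
t\le n\tau/u+\kappa(u)W(\alpha)\le\alpha_u^{\downarrow}(v+l)+\kappa(u)W(\alpha).
$$
The right side is therefore an upper bound on $\beta^{\uparrow}(v)$.
\end{proof}

By Theorem \ref{th-low}, the constant is already optimal for $H=1$.

\section{The Limit with Several Service Curves}\label{sec-5}

A natural form of additional information is a list of service curves, from which the best is picked for each arrival curve.

\begin{theorem}\label{th-k}
Let $k\ge1$, $1/2\le u<1$ and $\mu=(1-u)^{-1/k}$. For every range of packet lengths,
$$
\mu/2\le C_k(u)\le42\,\mu\log_2^2(4\mu).
$$
The upper estimate is achieved with $B=J$, and the lower one holds already for leaky-bucket arrival curves. Moreover, $C_k(1)=\infty$.
\end{theorem}

We prove the two estimates in turn, writing $\epsilon=1-u$.

\subsection{The Lower Estimate}

\begin{proof}
A constant delay shows that $C_k(u)\ge1$, so assume $\mu>2$. Given $C<\mu/2$, choose $\nu\in(2,\mu)$ with $C<\nu/2$. In the system of Lemma \ref{lm-plan}, take $k+1$ modes with
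$$
\tau_j=1-\epsilon\nu^j,\qquad w_j=\eta^{-j-1},\qquad j=0,\dots,k.
$$
Among any $k$ curves that together fit all modes, one fits two modes $i<j$. Put $E=1/u-\tau_{j-1}>0$ and $E'=\tau_{j-1}-\tau_j/u$. Then $E=\epsilon/u+\epsilon\nu^{j-1}\le2\epsilon\nu^{j-1}/u$ and $E+E'=\epsilon\nu^j/u$. Hence $E'\ge(\nu/2-1)E>0$.

Since $E'>0$, a long enough plan that satisfies (\ref{eq-plan}) for $j$ must use a mode $j$ or higher. At the smallest position $x$ where it does, $P(x)\ge x\tau_{j-1}+w_j$. Let $C'=(1+\lambda\eta)C$. As $\tau_i\le1$ and $w_i\le\eta w_j$, (\ref{eq-plan}) for $i$ and for $j$ gives
$$
(1-\eta C')w_j\le Ex,\qquad E'x\le(C'-1)w_j.
$$
Together, $C'-1\ge(1-\eta C')(\nu/2-1)$, which is false for small $\eta$. So $C_k(u)\ge\mu/2$.

Inequality (\ref{eq-plan}) for $u=1$ implies (\ref{eq-plan}) for every $u<1$. The same systems therefore give $C_k(1)\ge\mu/2$ for every $u<1$, that is, $C_k(1)=\infty$.
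\end{proof}

\subsection{The Upper Estimate}

We extract from the system a sequence of rate-latency guarantees, divide it into $k$ classes, and build one curve for each class. The first lemma joins guarantees together.

\begin{lemma}\label{lm-splice}
Let $g$ and $g'$ be guarantees of a monotone separable system, and let $x\ge0$. Their {\em splice}, equal to $g(v)$ for $v\le x$ and to $g(x)+g'(v-x)$ for $v>x$, is a guarantee.
\end{lemma}

\begin{proof}
Let $t<\infty$ be the right side of (\ref{eq-g}) for the splice. Let $p$ be the last packet with $L(p,n)>x$; if there is none, $g$ gives the claim. For $m\le p$ we have $L(m,p)\le L(m,n)-x$, so $g'$ gives $d(p)\le t-g(x)$. Postpone each packet $m$ with $p<m\le n$ to $t-g(L(m,n))\ge t-g(x)$. By (S) and the guarantee $g$, packet $n$ then departs by $t$. Now apply (M).
\end{proof}

The second lemma forms the classes. Let $b\ge1$ be an integer and let $e_1,e_2,\ldots\in\{0,\dots,k-1\}$. For $0\le j\le n$ put $e(j,n)=\max\{e_i:j<i\le n\}$, with $e(n,n)=0$. Say that $j$ {\em blocks} $n$ if there is a {\em witness} $m$ with $j+b<m\le n$ and
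\begin{equation}\label{eq-block}
e(m-1,n)>e(j,m-1)+(n-m)/b.
\end{equation}

\begin{lemma}\label{lm-color}
The integers $n\ge0$ can be colored with $k$ colors so that $j$ and $n$ differ in color whenever $j$ blocks $n$.
\end{lemma}

\begin{proof}
Color $0,1,2,\dots$ in order. Give $n$ the most recently used color that no blocker of $n$ holds, or a new color if there is none. A {\em $p$-cell} is a maximal interval of integers in which all $j\le n$ have $e(j,n)\le p$. Any two cells are nested or disjoint. We show that a $p$-cell receives at most $p+1$ colors. This suffices, since all the integers form one $(k-1)$-cell.

First, let $I$ be a $p$-cell with least element $s$, and let $j<s$ block $n\in I$. Since $e_s>p$, a witness must satisfy $m\le s$. Then $e(m-1,n')=e(m-1,n)$ for $s\le n'\le n$, so $j$ blocks all these $n'$ and shares its color with none of them. Consequently:
\begin{enumerate}
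\item[($*$)] if $n\in I$ receives a color not yet used in $I$, then every color already used in $I$ is held by a blocker of $n$ that lies in $I$.
\end{enumerate}
Blockers of $n$ are smaller than $n-b$. By ($*$), the first appearances of colors in a cell are thus more than $b$ apart. So the first $x$ elements of a cell hold at most $\lceil x/b\rceil$ colors.

We now use induction on $p$. By ($*$), it is enough to show that the blockers of $n\in I$ that lie in $I$ hold at most $p$ colors. This is clear if there are none, as is the case for $p=0$.

For each such blocker $j$, pick a witness $m$ and put $p_j=e(j,m-1)$. Let $[s_j,t_j)$ be the $p_j$-cell that contains $j$. By (\ref{eq-block}), $m\le t_j\le n$, and hence
$$
j<t_j-b,\qquad p_j+1\le p-\lfloor(n-t_j)/b\rfloor.
$$
Keep only the maximal ones among these cells. They are disjoint, and each blocker lies in one of them, outside its last $b$ elements. If the leftmost is $[s',t')$, it holds at most $p-\lfloor(n-t')/b\rfloor$ colors, by induction. In any other, of size $x$, the blockers hold at most $\lceil(x-b)/b\rceil\le\lfloor x/b\rfloor$ colors. These other cells lie in $[t',n)$, so together they add at most $\lfloor(n-t')/b\rfloor$. The total is at most $p$.
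\end{proof}

\begin{proof}[Proof of the upper estimate]
First, we find the rate-latency guarantees. Let $W(\alpha)$ and $\alpha^{\downarrow}(x)$ be finite, with $x>0$. Splice the guarantee $\alpha^{\downarrow}+2W(\alpha)$ of Lemma \ref{lm-prof} with itself at every multiple of $x$. Since $\alpha^{\downarrow}(v)\le v\alpha^{\downarrow}(x)/x$ for $v\le x$, the result is at most
$$
2W(\alpha)+v\,(\alpha^{\downarrow}(x)+2W(\alpha))/x,
$$
so this too is a guarantee. For $n\ge0$, let $T_n=2^{n+1}z$, and let $\theta_n$ be the least $\theta\ge0$ for which $T_n+\theta v$ is a guarantee. We call $T_n+\theta_nv$ {\em line} $n$. The $\theta_n$ are non-increasing, and they are finite, as $\alpha\equiv l^{max}$ and $x=l^{max}$ show. We have proved that
\begin{equation}\label{eq-line}
\theta_nv\le\alpha^{\downarrow}(v)+2W(\alpha)\quad\text{if }T_n\ge2W(\alpha).
\end{equation}

Next, we form the classes. Put $b=1+\lceil\log_2\mu\rceil\ge2$ and $M=2^{b-1}\in[\mu,2\mu]$. Let $\gamma_i=1-\theta_i/\theta_{i-1}\in[0,1]$, with $\gamma_i=0$ if $\theta_{i-1}=0$. Let $e_i$ be the least integer $e\ge0$ with $\gamma_i\le\epsilon M^{e+1}$. Then $e_i\le k-1$, because $\epsilon M^k\ge1$. From $\theta_{i-1}-\theta_i=\gamma_i\theta_{i-1}$ and $1/u-1\ge\epsilon$, we get for $j<m\le n$
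\begin{align}
\theta_j/u-\theta_{m-1}&\ge\theta_{m-1}\,\epsilon M^{e(j,m-1)},\label{eq-lead}\\
\theta_{m-1}-\theta_n&\le\theta_{m-1}(n-m+1)\,\epsilon M^{1+e(m-1,n)}.\label{eq-lag}
\end{align}
Color the lines by Lemma \ref{lm-color}, and fix a non-empty color class.

We now build the curve of this class. For $m\ge1$, let $j(m)$ be the largest member of the class below $m-b$, and put
$$
x_m=\frac{T_m}{\theta_{j(m)}/u-\theta_{m-1}}.
$$
Set $x_m=0$ if there is no such member, and $x_m=\infty$ if the denominator is zero. Let $X_p=x_1+\cdots+x_p$, which tends to infinity. Splice lines $0,1,2,\dots$ in this order, following line $m-1$ over a length $x_m$. By Lemma \ref{lm-splice} and passage to the limit, this gives a guarantee $g$ with $g(0)=T_0$ and, for $X_p<v\le X_{p+1}$,
$$
g(v)=T_0+\sum_{m=1}^p(T_m+\theta_{m-1}x_m)+\theta_p(v-X_p).
$$

Let $n$ belong to the class, and subtract $\theta_nv/u$ term by term. For $m>n+b$ we have $j(m)\ge n$, so $T_m+(\theta_{m-1}-\theta_n/u)x_m\le0$. For all $m>n$ we have $\theta_{m-1}\le\theta_n$. Therefore
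\begin{equation}\label{eq-sum}
g(v)-\frac{\theta_nv}{u}\le\sum_{m=0}^{n+b}T_m+\sum_{m=1}^n(\theta_{m-1}-\theta_n)x_m,
\end{equation}
where terms of the last sum with $\theta_{m-1}=0$ are zero. The first sum is at most $4MT_n$. In a non-zero term of the second, $j(m)$ has the color of $n$, so (\ref{eq-block}) fails for $j=j(m)$. By (\ref{eq-lead}) and (\ref{eq-lag}), with $i=n-m$, the term is at most
$$
T_m(i+1)M^{1+i/b}=MT_n(i+1)2^{-i/b}.
$$
Since $\sum_{i\ge0}(i+1)2^{-i/b}=(1-2^{-1/b})^{-2}\le4b^2$, the right side of (\ref{eq-sum}) is at most $5b^2MT_n$.

Finally, given $\alpha$ with $W(\alpha)<\infty$, take the least $n$ with $T_n\ge2W(\alpha)$. Then $T_n\le4W(\alpha)$. By (\ref{eq-line}) and $u\ge1/2$, the guarantee of the class of $n$ satisfies
$$
g\le\alpha^{\downarrow}/u+(4+20b^2M)W(\alpha).
$$
As $4+20b^2M\le21b^2M\le42\mu\log_2^2(4\mu)$, Lemma \ref{lm-g} completes the proof.
\end{proof}

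\begin{corollary}
As $u\to1$, $\Theta(\log\frac1{1-u})$ service curves per system are necessary and sufficient to keep $C_k(u)$ bounded.
\end{corollary}

\section{Case Study}\label{sec-6}

We return to the TSN Talker of \cite{Jiang26}. Its link has rate $c=100$ Mb/s, and a lower-priority frame can hold up the TSN queue for 123.36 $\mu s$. The aggregate input has $l^{min}=1000$ bytes, $l^{max}=1500$ bytes, and a leaky-bucket arrival curve with $\sigma=2500$ bytes and $\rho=40$ Mb/s. The latest possible departure times are those of a link of rate $c$ followed by a constant delay of 123.36 $\mu s$. This is a monotone separable system with $W(\alpha)=123.36+200=323.36$ $\mu s$.

The bounds in \cite{Jiang26} use one particular rate-latency curve, so one may hope to close the remaining gap with another curve or another formula. This is impossible. Two 1500-byte frames that arrive together can need $123.36+240=363.36$ $\mu s$. By Lemma \ref{lm-g}(i), every service curve that the queue offers has $\beta^{\uparrow}(1500\text{ bytes})\ge363.36$ $\mu s$. A 1500-byte frame followed at once by a 1000-byte frame conforms to $\alpha$. Lemma \ref{lm-B} then gives $B(\alpha,\beta)\ge363.36$ $\mu s$. Table \ref{tb-cmp} collects the values.

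\begin{table}[th!]
\caption{Delay of the TSN aggregate (in $\mu s$)}\label{tb-cmp}
\centering
\begin{tabular}{|l|c|}
\hline
Classical bound, with the service curve of \cite{Jiang26} & 443.36\\ \hline
Jiang's bound, with the same curve & 363.36\\ \hline
Best curve-based bound, over all offered service curves & 363.36\\ \hline
Worst-case delay & 323.36\\ \hline
\end{tabular}
\end{table}

The last 40 $\mu s$ are lost because a service curve gives a short frame the deadline that a long frame would need in its place. This is the effect measured by Theorem \ref{th-tailor}. The larger losses of Theorems \ref{th-low} and \ref{th-k} have a different cause, a trade-off between rate and latency that this Talker does not have. They occur even with fixed-length packets.

\section{Conclusion}\label{sec-7}

We quantified how far complete knowledge of a monotone separable FIFO system can improve on curve-based packet delay bounds, for concave arrival curves. With one service curve and slowdown $u<1$, the optimal ratio is exactly $\kappa(u)$, and Jiang's bound attains it. It does so also across tandems of time-invariant elements with fixed-length packets. With $k$ curves, the ratio grows as $(1-u)^{-1/k}$ when $u\to1$, up to a squared logarithm that we do not know to be necessary. The systems that force these ratios are idealized, and particular schedulers may lose much less. Our upper bounds do not cover non-concave arrival curves, or systems that retain state after they empty.

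\end{document}
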